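# Stochastic Target Hitting Time and the Length of the Historical Record

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a Markov decision process in which the probability of reaching a target within $n$ stages is to be maximized, and in which the unknown laws of rewards and transitions are replaced by the empirical laws of $q$ independent observations. For $m$ state–action pairs and arbitrary real rewards, we prove that the computed optimal probability is wrong by more than $\varepsilon$, at some target, with probability at most $Cm\exp(-cq\varepsilon^2/n)$, where $C$ and $c$ are absolute constants. The worst case expected error has the exact order $\min\{1,\sqrt{n\log(2m)/q}\}$, with no logarithm of the horizon, and no other estimator improves this order. The computed policy loses at most the same order plus a term of order $n|S|\log(2n)/q$, where $|S|$ is the number of states. For a retirement fund with $m\ge2$ allocations and independent, identically distributed yearly returns, this policy is minimax optimal up to a constant factor once $q\ge n\log^2(2n)$.**

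***Index Terms*—Dvoretzky–Kiefer–Wolfowitz inequality, historical data, Markov decision processes, probability criterion, target hitting time.**

## I. Introduction

In this paper, we ask how many years of past returns are needed to compute the best chance of early retirement. Boda, Filar, Lin, and Spanjers [1], continuing the work of White [2] and of Wu and Lin [3], studied the least probability $G_n^*(i,x)$ of failing to reach a target $x$ within $n$ stages. They showed that it is a distribution function in $x$. They then computed it for a model in which each of $q$ past years recurs with probability $1/q$, using seven years of returns for a plan of twenty years. The result is a random approximation $\hat G_n^*$ of that distribution function, and its accuracy is not examined in [1].

For one stage, one state and one action, the accuracy is given by the Dvoretzky–Kiefer–Wolfowitz inequality [4], [5]. We show that an inequality of the same form holds for the optimal value function, with $q/n$ in the role of the sample size and a prefactor proportional to the number $m$ of state–action pairs (Theorem 1). We assume finitely many states and actions and independent, identically distributed observations. The reward laws are arbitrary. We also bound the loss of the computed policy (Theorem 2) and give lower bounds (Theorem 3). The lower bound for the value matches for all $n$, $m$ and $q$. The lower bound for the policy, with one state and $m\ge2$, matches when $q\ge n\log^2(2n)$.

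Empirical models are well understood for expected rewards. Azar, Munos, and Kappen [6] obtained nearly optimal bounds by summing conditional variances along a trajectory, and Zurek and Chen [7] recently removed the superfluous logarithms. These bounds depend on the number of states, which is infinite once the target is part of the state. Zhang *et al.* [8] bounded the Kolmogorov error of the discounted return distribution of a fixed policy when the rewards have bounded densities. Milz and Shapiro [9] proved central limit theorems for empirical control problems with a fixed horizon.

The closest result that we know is due to Guo, Huang, Tang, and Zhang [10]. They showed that $n/\varepsilon^2$ samples suffice, up to logarithmic factors, for every "strongly monotone" problem with $n$ independent coordinates. The first power of $n$ is therefore to be expected here. Our contribution is the exact order. In particular, a record whose length is a fixed multiple of the horizon gives a fixed accuracy, however long the horizon is.

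The obstacle is that an optimal policy for the empirical model seeks out those stages and targets at which the sampling error is favorable. A union bound over all such places costs a logarithm of $n$. We show instead that no policy can stay at these places for long. The tool is a discrete analog of Krylov's $L^2$ estimate for the occupation measure of a controlled diffusion [11, Ch. 2], which we obtain by comparing two independent runs of the same policy. It is applied on the scale of the value function, where no regularity of the rewards is needed. We also use the summation of variances from [6] and, in Theorem 2, the familiar device of treating the error of the value function as a correction of small variance (e.g., see [12]).

The theory is developed in Section II, applied to the retirement fund in Section III, and interpreted in Section IV.

## II. Background and Preliminary Results

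### A. Model Description

The *state space* $S$ and the *action sets* $A(i)$ are finite, and $m=\sum_i|A(i)|$. For each pair $\kappa=(i,a)$ with $a\in A(i)$, the next state and the reward $\xi=(j,r)$ have an arbitrary law $P_\kappa$ on $S\times\mathbb R$. The *discount factor* is $\beta\in(0,1]$. As in [1], let

$$W_k=\sum_{t=1}^k\beta^{t-1}r_t,\qquad \tau(x)=\inf\{k\ge1: W_k\ge x\}.$$

Let $G_k^\pi(i,x)$ be the probability that $\tau(x)>k$ under the policy $\pi$ from state $i$, and let $G_k^*=\inf_\pi G_k^\pi$. The *residual targets* are $x_1=x$ and $x_{t+1}=(x_t-r_t)/\beta$. Markov policies may depend on the stage and on $(i_t,x_t)$.

We write $Pf=\int f\,dP$. Put $G_0^*(i,x)=\mathbf 1\{x>0\}$ and

$$f_{k,x}(j,r)=G_{k-1}^*\big(j,(x-r)/\beta\big)\,\mathbf 1\{x>r\}.$$

The optimality equations are

$$G_k^*(i,x)=\min_{a\in A(i)}P_{(i,a)}f_{k,x},\qquad k\ge1, \tag{1}$$

and a deterministic Markov policy that attains the minima is optimal. This is [1, Th. 1]. The backward induction given there for countable reward sets applies equally to general laws. By induction, $f_{k,x}(j,r)$ takes values in $[0,1]$, is nondecreasing and left continuous in $x$, and is nonincreasing in $r$.

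*Definition 1:* A *record* of length $q$ consists of $q$ independent, identically distributed vectors $(\xi^\kappa)_\kappa$, where $\xi^\kappa$ has law $P_\kappa$. The coordinates of one vector may be dependent. The *empirical model* replaces each $P_\kappa$ by the empirical law $\hat P_\kappa$ of its $q$ observations. Its functions are denoted by $\hat G_k^\pi$, $\hat G_k^*$ and $\hat f_{k,x}$.

*Definition 2:* A *plug-in policy* $\hat\pi$ is a measurable deterministic Markov policy that attains the minima in (1) for the empirical model, at every stage, state and real target.

The symbols $\mathbb P$ and $\mathbb E$ refer to the record. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while numbered constants are absolute and fixed. Variances are always taken under the true law.

### B. One-Stage Estimate

In this subsection, $P$ is any probability law and $\hat P$ is the empirical law of $q$ independent draws from it. A *bracket of size* $\delta$ is the set of functions lying between two functions whose $L^2(P)$ distance is at most $\delta$. We write $N(\delta)$ for the number of such brackets needed to cover a given class. The next lemma is the combination of [13, Lemma 3.4.2] with Bousquet's form of Talagrand's inequality [14].

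*Lemma 1:* Let $\mathcal G$ be a class of measurable functions with $|g|\le M$ and $Pg^2<d^2$, each of which is a pointwise limit of a sequence from a fixed countable subclass. Let $J=\int_0^d\sqrt{1+\log N(\delta)}\,d\delta$. For $z\ge1$, with probability at least $1-e^{-z}$,

$$\sup_{g\in\mathcal G}|(\hat P-P)g|\le C\Big(\frac J{\sqrt q}+\frac{MJ^2}{d^2q}+d\sqrt{\frac zq}+\frac{Mz}q\Big).$$

Now let $\{f_x:x\in\mathbb R\}$ be measurable functions with values in $[0,1]$. Suppose that they are pointwise nondecreasing in $x$, and either left continuous or right continuous in $x$. Define

$$v(x)=Pf_x,\qquad D(x)=\sup_{0\le w\le1}\big|(\hat P-P)|f_x-w|\big|,$$

$$\Lambda(x,w)=P|f_x-w|-|v(x)-w|\ \ge0 .$$

Taking $w=0$ shows that $|(\hat P-P)f_x|\le D(x)$. For $w\ge v(x)$ we have $\Lambda(x,w)=2P(f_x-w)_+$, which is nonincreasing in $w$, and

$$\int_w^\infty\Lambda(x,y)\,dy=P(f_x-w)_+^2. \tag{2}$$

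The symmetric identity for $w\le v(x)$ gives $\int_0^1\Lambda(x,w)\,dw=\operatorname{Var}f_x$. For a measure $\rho$ on $\mathbb R$ of total mass $|\rho|\le1$, put

$$I(\rho)=\iint\Lambda\big(x,v(x')\big)\,\rho(dx)\,\rho(dx').$$

The measure $\rho$ in the following lemma may depend on the sample.

*Lemma 2:* Let $n\ge1$, $0<\varepsilon\le1$ and $z=q\varepsilon^2/n\ge1$. There is a nonnegative function $R$ of the sample, with $\mathbb ER\le Ce^{-z}$, such that for all $\rho$ with $|\rho|\le1$,

$$\int D\,d\rho\le C_0\,\varepsilon\Big(\int\operatorname{Var}f_x\,\rho(dx)+I(\rho)+\frac{|\rho|+R}n\Big). \tag{3}$$

*Proof:* Let

$$D^+(x)=\sup_{w\ge v(x)}|(\hat P-P)(f_x-w)_+|,\qquad D^-(x)=\sup_{w\le v(x)}|(\hat P-P)(w-f_x)_+|.$$

The identities $|y|=2y_+-y=2(-y)_++y$ and $f_x-v=(f_x-v)_+-(v-f_x)_+$ give $D\le3(D^++D^-)$. Passing to the family $1-f_{-x}$ and reflecting $\rho$ exchanges $D^+$ and $D^-$, and preserves the variances and $I(\rho)$. Hence it suffices to prove (3) for $D^+$. For integers $l\ge1$, put $\sigma_l^2=l/n$.

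*Step 1) Bad levels.* For $w\in[0,2]$ and integers $l\ge1$, $b\ge0$, let $\mathcal G(w,l,b)$ consist of the functions

$$g=(f_x-w-s)_+-(f_x-w-s')_+$$

for which

$$P(f_x-w)_+^2<\sigma_l^2,\qquad 0\le s\le s'<s+2^{2-b},\qquad Pg^2<4^{2-b}\sigma_l^2 .$$

The members with rational $x,s,s'$ form a countable subclass as required in Lemma 1. They also show that the supremum below is jointly measurable in $w$ and the sample.

Write $h_x=(f_x-w)_+$, and let $H$ be the supremum of the $h_x$ with $Ph_x^2<\sigma_l^2$. Monotone convergence gives $PH^2\le\sigma_l^2$, and

$$g=\min(h_x,H\wedge s')-\min(h_x,H\wedge s).$$

The families $\{h_x\}$ and $\{H\wedge s\}$ are totally ordered and nonnegative, with second moments at most $\sigma_l^2$. Group the members $h$ of either family by the integer part of $Ph^2/\delta^2$. The infimum $h_-$ and supremum $h_+$ of a group satisfy

$$P(h_+-h_-)^2\le Ph_+^2-Ph_-^2\le\delta^2 .$$

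Thus each family is covered by at most $1+\sigma_l^2/\delta^2$ brackets of size $\delta$, and $\mathcal G(w,l,b)$ has $N(4\delta)\le(1+\sigma_l^2/\delta^2)^3$.

Apply Lemma 1 with $M=2^{2-b}$, $d=2^{2-b}\sigma_l$, and $lz+4b$ in place of $z$. Here $J\le Cd\sqrt{1+b}$, while $\sigma_l\sqrt{lz/q}=l\varepsilon/n$ and $lz/q\le l\varepsilon/n$. Therefore

$$\sup_{g\in\mathcal G(w,l,b)}|(\hat P-P)g|\le C_1(1+b)2^{-b}\,\frac{l\varepsilon}n \tag{4}$$

except with probability $e^{-lz-4b}$. Let $B_{l,b}$ be the set of $w\in[0,2]$ at which (4) fails. By Fubini's theorem, its length satisfies

$$\mathbb E|B_{l,b}|\le2e^{-lz-4b}. \tag{5}$$

*Step 2) Chaining along good levels.* Let $X_l=\{x:P(f_x-v(x))_+^2<\sigma_l^2\}$. Fix $x\in X_l$, write $v=v(x)$, and let $\gamma_x$ be the measure on $[v,2]$ with density $1+\Lambda(x,w)/\sigma_l^2$. Its mass is at least one. We claim that

$$\gamma_x(B_{l,b})<\tfrac12 4^{-b}\ \text{ for all }b\ge0\quad\Longrightarrow\quad D^+(x)\le4C_1\,l\varepsilon/n . \tag{6}$$

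The points $w$ with $4^{-b-1}<\gamma_x([v,w])\le4^{-b}$ form a set of $\gamma_x$-mass $\frac344^{-b}$. Under the hypothesis of (6), one of them, say $w_b$, lies outside $B_{l,b}$. The sequence $w_b$ decreases to $v$, and $P(f_x-w_b)_+^2<\sigma_l^2$ for all $b$.

For $w\in[w_0,2]$, the function $(f_x-w)_+=(f_x-w)_+-(f_x-2)_+$ belongs to $\mathcal G(w_0,l,0)$. For $b\ge1$ and $w\in[w_b,w_{b-1}]$, consider

$$g=(f_x-w)_+-(f_x-w_{b-1})_+ .$$

We have $w_{b-1}-w\le4^{1-b}<2^{2-b}$ and, by (2),

$$Pg^2\le P(f_x-w)_+^2-P(f_x-w_{b-1})_+^2=\int_w^{w_{b-1}}\Lambda(x,y)\,dy\le4^{1-b}\sigma_l^2 .$$

So $g\in\mathcal G(w_b,l,b)$. It follows that, for $v<w\le2$, the function $(f_x-w)_+$ is a finite telescoping sum with at most one term from each class $\mathcal G(w_b,l,b)$. Summing (4) and using $\sum_b(1+b)2^{-b}=4$ proves (6), the case $w=v$ following by continuity.

*Step 3) An $L^2$ estimate.* Define

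$$\lambda(w)=\int_{X_l}\mathbf 1\{v(x)\le w\}\,\Lambda(x,w)\,\rho(dx).$$

If $x,x'\in X_l$ and $v(x)\le v(x')$, the monotonicity of $\Lambda(x,\cdot)$ and (2) give

$$\int_{v(x')}^\infty\Lambda(x,w)\Lambda(x',w)\,dw\le\sigma_l^2\,\Lambda\big(x,v(x')\big).$$

Expanding the square, we obtain

$$\int\lambda(w)^2\,dw\le2\sigma_l^2\,I(\rho). \tag{7}$$

Let $E_l=\{x\in X_l:D^+(x)>4C_1l\varepsilon/n\}$. By (6), every $x\in E_l$ satisfies $\sum_b2\cdot4^b\gamma_x(B_{l,b})\ge1$. The Cauchy–Schwarz inequality and (7) now yield

$$\rho(E_l)\le\sum_b2\cdot4^b\int_{B_{l,b}}\Big(|\rho|+\frac{\lambda(w)}{\sigma_l^2}\Big)dw\le3\big(|\rho|+\sqrt{nI(\rho)}\big)\sum_b4^b|B_{l,b}|^{1/2}.$$

Put $R=\big(\sum_{l,b}4^b|B_{l,b}|^{1/2}\big)^2$. Since $4<e^2$ and $z\ge1$, Minkowski's inequality and (5) give $\mathbb ER\le Ce^{-z}$. Moreover,

$$\sum_l\rho(E_l)\le3\big(R+|\rho|+nI(\rho)\big). \tag{8}$$

*Step 4) Summation.* A point $x$ belongs to $X_l$ whenever $l>n\operatorname{Var}f_x$. Counting the positive integers $l<nD^+(x)/(4C_1\varepsilon)$, we find

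$$D^+(x)\le\frac{4C_1\varepsilon}n\Big(1+n\operatorname{Var}f_x+\sum_l\mathbf 1\{x\in E_l\}\Big).$$

Integration against $\rho$, together with (8), proves (3). □

### C. Finite Horizon Model

We next show that the terms in parentheses in (3) have a bounded sum over the whole horizon, whatever the policy.

Fix the record. A *run* is specified by a horizon $k\le n$, an initial pair $(i,x)$, a deterministic Markov policy, and a choice of either the true or the empirical model to generate the transitions $\xi_t$. Expectation over a run is denoted by $E$.

Let $\kappa_t=(i_t,a_t)$, and call stage $t$ *active* if $\tau(x)\ge t$. Put $F_t=f_{k-t+1,x_t}$ at an active stage and $F_t=0$ otherwise. These functions come from the true model in both kinds of run. Define

$$Z_0=G_k^*(i,x),\qquad Y_t=P_{\kappa_t}F_t,\qquad Z_t=F_t(\xi_t),\qquad g_t=Y_t-Z_{t-1}.$$

At an active stage, $Z_{t-1}=G^*_{k-t+1}(i_t,x_t)$. At an inactive stage, $Z_{t-1}=Y_t=0$. Hence $g_t\ge0$ by (1), and $g_t=0$ for a policy that attains the minima in (1). Also $Z_k=\mathbf 1\{\tau(x)>k\}$.

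Let $D_t$ and $\Lambda_t(w)$ be the quantities of Section II-B for the function $F_t$ and the laws $P_{\kappa_t}$, $\hat P_{\kappa_t}$. Set $\Delta=\sum_{t\le k}ED_t$.

*Lemma 3:* There are absolute constants $C_2\ge1$ and $0<\varepsilon_0\le1/C_2$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $z=q\varepsilon^2/n\ge1$, then there is an event $\Omega_\varepsilon$ of probability at least $1-Cme^{-z}$ on which every run satisfies

$$\Delta\le C_2\varepsilon,\qquad \sum_tE\operatorname{Var}F_t\le4 .$$

*Proof:* Apply Lemma 2 to the family $\{f_{k,x}\}_x$ and the law $P_\kappa$, for each $k\le n$ and each $\kappa$. Denote the resulting variables by $R_{k,\kappa}$, and let

$$\Omega_\varepsilon=\Big\{\sum_{k,\kappa}R_{k,\kappa}\le n\Big\}.$$

Markov's inequality gives the stated probability. Fix a record in $\Omega_\varepsilon$ and a run.

In either model $|E(Z_t-Y_t)|\le ED_t$. Telescoping $EZ_t$ therefore gives

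$$\Gamma:=\sum_tEg_t\le1+\Delta .$$

In either model, for every $w\in[0,1]$,

$$E\big[\,|Z_t-w|\ \big|\ \text{past}\,\big]\ge|Y_t-w|+\Lambda_t(w)-D_t . \tag{9}$$

Since $|Y_t-w|\ge|Z_{t-1}-w|-g_t$, summation gives $\sum_tE\Lambda_t(w)\le1+\Gamma+\Delta$. Integrating over $w$, we get

$$\sum_tE\operatorname{Var}F_t\le2+2\Delta . \tag{10}$$

Take an independent copy of the run, marked by primes. Apply (9) first to the copy with $w=Z_t$, and then to the original with $w=Y_t'$. This gives

$$\begin{aligned}E|Z_t-Z_t'|&\ge E|Z_t-Y_t'|-ED_t\\&\ge E|Y_t-Y_t'|+E\Lambda_t(Y_t')-2ED_t\\&\ge E|Z_{t-1}-Z_{t-1}'|+E\Lambda_t(Y_t')-2Eg_t-2ED_t .\end{aligned}$$

Consequently,

$$\sum_tE\Lambda_t(Y_t')\le1+2\Gamma+2\Delta\le3+4\Delta . \tag{11}$$

Let $\rho_{t,\kappa}$ be the law of $x_t$ restricted to the event that stage $t$ is active and $\kappa_t=\kappa$. The masses of these measures sum to at most $n$. Compute $I(\rho_{t,\kappa})$ for the family $\{f_{k-t+1,x}\}_x$ and the law $P_\kappa$. Keeping only the events on which both copies are active and use the same pair, we see that

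$$\sum_\kappa I(\rho_{t,\kappa})\le E\Lambda_t(Y_t').$$

Now sum (3) over $t$ and $\kappa$, and use (10) and (11). The result is

$$\Delta\le C_0\varepsilon\,(7+6\Delta).$$

As $\Delta$ is finite, it follows that $\Delta\le14C_0\varepsilon$ for $\varepsilon\le1/(12C_0)$. Take $C_2=\max\{1,14C_0\}$ and $\varepsilon_0=1/C_2$. Then $\Delta\le1$, and (10) gives the second assertion. □

We can now prove the main result.

*Theorem 1:* In the model of Section II-A, for all $n,q\ge1$ and $\varepsilon>0$,

$$\mathbb P\Big(\max_{k\le n}\ \sup_{i\in S,\,x\in\mathbb R}\big|\hat G_k^*(i,x)-G_k^*(i,x)\big|>\varepsilon\Big)\le Cm\exp\Big(-\frac{cq\varepsilon^2}n\Big).$$

In particular, the expectation of this maximal error is at most $C\sqrt{n\log(2m)/q}$.

*Proof:* Let $\varepsilon$ and $z$ be as in Lemma 3, and take a record in $\Omega_\varepsilon$. For a run of a policy $\pi$ in the empirical model,

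$$\hat G_k^\pi(i,x)-G_k^*(i,x)=EZ_k-Z_0=\sum_tEg_t+\sum_tE(\hat P_{\kappa_t}-P_{\kappa_t})F_t .$$

The last sum has modulus at most $C_2\varepsilon$. If $\pi$ is optimal for the empirical model, then $g_t\ge0$ gives $\hat G_k^*\ge G_k^*-C_2\varepsilon$. If $\pi$ attains the minima in (1) for the true model, then $g_t=0$ gives $\hat G_k^*\le\hat G_k^\pi\le G_k^*+C_2\varepsilon$. Thus

$$\max_{k\le n}\sup_{i,x}|\hat G_k^*-G_k^*|\le C_2\varepsilon\quad\text{on }\Omega_\varepsilon . \tag{12}$$

The error never exceeds $1=C_2\varepsilon_0$, and the probability bound is trivial for $z<1$ if $C\ge e$. Replacing $\varepsilon$ by $\varepsilon/C_2$ proves the inequality, and integrating it bounds the expectation. □

*Remark:* The form of the update $(x-r)/\beta$ entered only through the monotonicity and left continuity of $f_{k,x}$ in $x$. Theorem 1 therefore also holds in two further settings.

i) The update is any measurable map of $(x,j,r)$ that is continuous and nondecreasing in $x$. It may depend on the number of stages remaining. The target is reached when the updated value is nonpositive.

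ii) The target is tested only at the last stage. One drops the indicator from $f_{k,x}$ and declares all stages active.

With one state, one action and $\beta=1$, part ii) gives the following statement about the $n$ out of $q$ bootstrap [15] for sums.

*Corollary 1:* Let $F$ be any distribution function on $\mathbb R$, and let $\hat F$ be its empirical version from $q$ independent observations. Their convolution powers satisfy

$$\mathbb P\Big(\max_{k\le n}\sup_x|\hat F^{*k}(x)-F^{*k}(x)|>\varepsilon\Big)\le C\exp(-cq\varepsilon^2/n).$$

### D. The Plug-In Policy

To evaluate $\hat\pi$ in the true model, we must also control the functions $\hat f_{k,x}$, which depend on the record. The next lemma does so, at the price of a second order term. Its proof is in the Appendix. Put $\nu=|S|\log(2n)$.

*Lemma 4:* Let $P$ be a law on $S\times\mathbb R$, let $K\ge1$ and $0<\eta\le1/K$, and suppose that $z=q\eta^2/n\ge1$. With probability at least $1-2e^{-z}$, all pairs of functions $f,f':S\times\mathbb R\to[0,1]$ that are nonincreasing in $r$ and satisfy $|f'-f|\le\eta$ obey

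$$|(\hat P-P)(f'-f)|\le C\Big(\eta\Big(\operatorname{Var}f+\operatorname{Var}f'+\frac1n\Big)+\frac{\operatorname{Var}(f'-f)}{K^2\eta}+\frac{K\nu}q\Big).$$

The constant $C$ does not depend on $K$.

*Theorem 2:* In the model of Section II-A, let $0<\alpha<1$. With probability at least $1-\alpha$, every plug-in policy satisfies, for all $(i,x)$,

$$G_n^{\hat\pi}(i,x)-G_n^*(i,x)\le C\Big(\sqrt{\frac{n\log(2m/\alpha)}q}+\frac{n|S|\log(2n)}q\Big).$$

*Proof:* Let $z=\log(C_3m/\alpha)$, $\varepsilon=\sqrt{nz/q}$ and $\eta=C_2\varepsilon$. Let $K\ge1$ be an absolute constant, to be chosen below. We may assume $\eta\le1/K$, since otherwise the assertion is trivial. If $C_3$ is large enough, then with probability at least $1-\alpha$ the event $\Omega_\varepsilon$ occurs and Lemma 4 holds for every $P_\kappa$. Fix such a record.

Run $\hat\pi$ in the true model with $k=n$. We omit the subscript $\kappa_t$ from $P$ and $\hat P$. Define $\hat F_t$ and $\hat Z_t$ from the functions $\hat f_{k,x}$ in the same way as $F_t$ and $Z_t$, with $\hat Z_0=\hat G_n^*(i,x)$. Definition 2 gives $\hat Z_{t-1}=\hat P\hat F_t$, and clearly $\hat Z_n=Z_n$. Put

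$$\Theta=\sum_tE|(\hat P-P)\hat F_t| .$$

Telescoping $E\hat Z_t$ gives $G_n^{\hat\pi}-\hat G_n^*\le\Theta$. Hence, by (12),

$$\sum_tEg_t=G_n^{\hat\pi}(i,x)-G_n^*(i,x)\le\eta+\Theta . \tag{13}$$

Let $h_t=\hat F_t-F_t$ and $H_t=\hat Z_t-Z_t$. By (12), both are bounded by $\eta$ in modulus. Also $H_t=h_t(\xi_t)$ for $t\ge1$, $H_n=0$, and

$$Ph_t-H_{t-1}=(P-\hat P)\hat F_t-g_t .$$

Using (13), we obtain

$$\sum_tE\operatorname{Var}h_t=\sum_tE\big(H_t^2-(Ph_t)^2\big)\le\sum_tE\big(H_{t-1}^2-(Ph_t)^2\big)\le2\eta(2\Theta+\eta). \tag{14}$$

By Lemma 3, $\sum_tE|(\hat P-P)F_t|\le\eta$ and $\sum_tE\operatorname{Var}F_t\le4$. Furthermore, $\operatorname{Var}\hat F_t\le2\operatorname{Var}F_t+2\operatorname{Var}h_t$. Apply Lemma 4 to the pair $F_t,\hat F_t$, sum over $t$, and use (14). This yields

$$\Theta\le C_4\Big(\eta+(\eta^2+K^{-2})\,\Theta+\frac{Kn\nu}q\Big),$$

where $C_4\ge1$ does not depend on $K$. Choose $K=2\sqrt{C_4}$. Since $\eta\le1/K$, the coefficient of $\Theta$ on the right is at most $1/2$. Thus $\Theta\le C(\eta+n\nu/q)$, and (13) completes the proof. □

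### E. Lower Bounds

The lower bounds need only one state and positive rewards. They allow the decision maker to see, after each stage, the rewards of all $m$ actions, and to add them to the record. They therefore cover the rolling horizon policies suggested in [1, Sec. V]. The proof is a standard comparison with a mixture of alternatives (e.g., see [16]).

*Theorem 3:* Let $n,q,m\ge1$ and $\beta\in(0,1]$. There are a target $x$ and $m+1$ models, each with one state, $m$ actions and rewards in $\{1,2\}$, such that the following hold with

$$\psi=\min\big\{1,\sqrt{n\log(2m)/q}\big\}.$$

i) Every estimator of $G_n^*(x)$ based on the record has expected absolute error at least $c\psi$ in one of the models.

ii) If $m\ge2$, every rule for choosing actions from the record and the observations of earlier stages has, in one of the models, an overall failure probability of at least $G_n^*(x)+c\psi$.

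*Proof:* Take $x=\sum_{t=0}^{n-1}\beta^t+\beta^{n-1}$. Then $\tau(x)\le n$ exactly when one of the first $n$ rewards equals $2$. Let

$$p=\frac1{16n},\qquad \theta^2=\min\Big\{1,\frac{\log(1+m/16)}{2p(q+n)}\Big\},$$

so that $\theta\ge c\psi$. In all models the rewards of different actions are independent. In model $0$, every action pays $2$ with probability $p$. In model $a\in\{1,\dots,m\}$, this probability is raised to $p(1+\theta)$ for action $a$ alone.

Let $\ell_a$ be the likelihood ratio of model $a$ to model $0$ for $q+n$ observed vectors. Under model $0$, the $\ell_a$ are independent, with mean one and variance

$$\chi^2=\Big(1+\frac{p\theta^2}{1-p}\Big)^{q+n}-1\le\frac m{16}.$$

i) The total variation distance between the law of the observations in model $0$ and their average law in the other models is at most $\frac12\sqrt{\chi^2/m}\le\frac18$. The optimal values differ by

$$(1-p)^n-(1-p-p\theta)^n\ge np\theta(1-2p)^{n-1}\ge\theta/20 .$$

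Hence any estimator errs by at least $\theta/40$, with probability at least $7/16$, in one of the models.

ii) The action $a_t$ depends on at most $q+n$ vectors and on independent randomization. Since $\max_a\ell_a\le1+\big(\sum_a(\ell_a-1)^2\big)^{1/2}$,

$$\frac1m\sum_{a=1}^m\mathbb P_a(a_t=a)\le\frac{1+\sqrt{m\chi^2}}m\le\frac34 .$$

In model $a$, let

$$M_t=(1-p-p\theta)^{n-t}\,\mathbf 1\{r_1=\dots=r_t=1\}.$$

Then $M_0=G_n^*(x)$, and $\mathbb E_aM_n$ is the failure probability. A reward $2$ is received before stage $t$ with probability at most $2pn=1/8$, so

$$\begin{aligned}\mathbb E_a(M_t-M_{t-1})&=p\theta(1-p-p\theta)^{n-t}\,\mathbb P_a(r_1=\dots=r_{t-1}=1,\ a_t\ne a)\\&\ge\tfrac78\,p\theta\big(\mathbb P_a(a_t\ne a)-\tfrac18\big).\end{aligned}$$

Summing over $t$ and averaging over $a$ gives an excess failure probability of at least $7\theta/1024$. □

## III. Application

### A. The Model

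We return to the retirement fund of [1], under the following assumptions.

*Assumptions:*

- The vectors of yearly yields of the investment options are independent and identically distributed, and every yield exceeds $-1$.
- Once a year the investor chooses one of $m$ fixed allocations among the options.
- A single amount $w_0$ is invested at the start, and retirement requires wealth $w^*$.

Take as the reward of an allocation the logarithm of its growth factor. There is then one state, $\beta=1$, and the target is $\log(w^*/w_0)$. The table of past yields is a record in the sense of Definition 1, since different allocations may be dependent within a year. The empirical model is that of [1, Appendix], without the rounding of wealth. Integrating the bound of Theorem 2 over $\alpha$, and combining the three theorems, we obtain the following.

*Corollary 2:* Under these assumptions, consider the worst case over the numbers of options, the $m$ allocations, the yield distributions and the targets.

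i) The least possible expected error in estimating the best probability of retiring within $n$ years has order $\min\{1,\sqrt{n\log(2m)/q}\}$. The empirical model attains it.

ii) If $m\ge2$ and $q\ge n\log^2(2n)$, the least possible expected loss in retirement probability has the same order. The plug-in policy, with ties broken in a fixed order, attains it.

Here the rewards and the target in Theorem 3 may be multiplied by any positive constant, so its models are funds with $m$ options and small positive yields.

Known contributions do not affect the upper bound in i). If $s$ is paid in before a year with yield $y$, the shortfall $x$ from $w^*$ becomes $w^*-(w^*-x+s)(1+y)$. This is continuous and nondecreasing in $x$, so the remark after Theorem 1 applies.

### B. Example

Take $n=20$ and $q=7$, as in [1]. Suppose that a single option yields $10\%$ with probability $0.9$ and $1\%$ otherwise, and let $w^*=1.1^{20}w_0$. The true probability of retiring within twenty years is $0.9^{20}\approx0.12$. With probability $0.9^7\approx0.48$ the record contains no poor year, and the computed probability is then $1$.

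## IV. Results and Interpretations

For a fixed number of allocations, the computed probabilities are consistent uniformly over yield distributions if and only if $q/n\to\infty$. The example shows why this ratio appears: an event that occurs about once per horizon can decide the outcome, and it must be seen many times before its frequency is known. Theorem 1 says that no distribution is worse than this by more than a constant factor. Heavy tails, atoms and fluctuations on many scales do not change the order, even though the policy is optimized against the same data.

Enlarging the menu of allocations costs only a factor $\sqrt{\log(2m)}$ in the worst case error. Updating the model each year, on the other hand, cannot improve the worst case order of the loss, by Theorem 3 ii).

The constants in Theorems 1 and 2 have not been optimized. The theorems determine orders of magnitude and do not give useful numerical bands for a record of seven years.

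## V. Conclusion

For finite state and action sets and independent, identically distributed observations, the optimal target hitting probability satisfies a Dvoretzky–Kiefer–Wolfowitz inequality with effective sample size $q/n$. The resulting order of error is exact for all $n$, $m$ and $q$.

For policies, the answer is incomplete for short records. With one state and fixed $m$, Theorem 2 shows that $q/(n\log(2n))\to\infty$ suffices for a vanishing loss, while Theorem 3 requires only $q/n\to\infty$. We do not know whether the second term in Theorem 2 can be removed. We have also not treated a continuum of allocations or dependence between years.

## Appendix

*Proof of Lemma 4:* Enlarging the probability space if necessary, write each observed reward as the conditional quantile, given $j$, of a uniform variable $U$ on $(0,1)$ independent of $j$. We may then regard all functions as defined on $S\times(0,1)$ and nonincreasing in $U$.

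We use [13, Th. 2.7.5]: under any probability law on the line, the monotone functions with values in $[0,1]$ satisfy $\log N(\delta)\le C/\delta$.

For $\sigma\ge n^{-1/2}$, let $\mathcal M_\sigma$ consist of the functions $\varphi=f-Pf$, where $f$ takes values in $[0,1]$, is nonincreasing in $U$, and has $\operatorname{Var}f<\sigma^2$. We first show that this class satisfies

$$\log N(\delta)\le C\nu\sigma/\delta,\qquad 0<\delta\le\sigma . \tag{15}$$

Cut $(0,1)$ at the points $2^{-k}$ and $1-2^{-k}$, for $1\le k\le\lceil\log_2(4n)\rceil$. This divides $S\times(0,1)$ into $N_0\le C\nu$ blocks $T$, after discarding states of probability zero. For $\varphi\in\mathcal M_\sigma$, put

$$s_T=P(T)^{1/2}\sup_T|\varphi| .$$

The end blocks have total probability at most $1/n$, so they contribute at most $\sigma^2$ to $\sum_Ts_T^2$. Every other block $T$ has two neighbors, each of probability at least $P(T)/2$. By monotonicity, $|\varphi|\ge\sup_T|\varphi|$ throughout one of them. It follows that $\sum_Ts_T^2\le5\sigma^2$.

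Let $n_T$ be the least positive integer with $s_T\le n_T\sigma/\sqrt{N_0}$. The Cauchy–Schwarz inequality gives $\sum_Tn_T\le4N_0$, so there are at most $2^{4N_0}$ possible vectors $(n_T)$. For a given vector, the restrictions to $T$ are monotone and bounded in modulus by $n_T\sigma/\sqrt{N_0P(T)}$. The cited theorem covers them by $\exp(Cn_T\sigma/\delta)$ brackets of $L^2(P)$ size $\delta/\sqrt{N_0}$. Joining the brackets over the blocks proves (15).

Now fix an integer $l\ge1$, and put $\sigma^2=l/n$ and $d=K\eta\sigma\le\sigma$. Consider the class of functions $h-Ph$, where $h=f'-f$, both $f-Pf$ and $f'-Pf'$ belong to $\mathcal M_\sigma$, and

$$\sup|h|<2\eta,\qquad \operatorname{Var}h<d^2 .$$

The pairs of step functions with rational breakpoints and values supply the countable subclass required in Lemma 1. By (15),

$$J\le C\sqrt{\nu\sigma d}=C\sigma\sqrt{K\nu\eta}.$$

Apply Lemma 1 with $M=4\eta$ and $lz$ in place of $z$. Except with probability $e^{-lz}$, every member of the class satisfies

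$$|(\hat P-P)h|\le C\Big(\sqrt{\frac{l\eta}n\cdot\frac{K\nu}q}+\frac\nu{Kq}+\frac{K\eta^2l}n+\frac{\eta^3l}n\Big)\le C\Big(\frac{l\eta}n+\frac{K\nu}q\Big).$$

The exceptional probabilities sum over $l$ to at most $2e^{-z}$. For a given pair $f,f'$, choose the least integer $l$ greater than

$$n\max\big\{\operatorname{Var}f,\ \operatorname{Var}f',\ \operatorname{Var}(f'-f)/(K\eta)^2\big\}.$$

The last bound is then the assertion of the lemma. □
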